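# The Darmois–Skitovich Theorem in the Presence of Infinitely Many Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear forms in countably many independent random variables. The Darmois–Skitovich theorem says that if two finite forms are independent, then every variable that enters both is Gaussian. Its extensions to infinite forms, due to Mamai, Ramachandran and Ibragimov, require a bound on the ratios of the coefficients. We show that no such condition is needed: the theorem holds whenever the two series converge, without any moment assumption. More generally, if a countable mixture of independent sources has the same law as a finite mixture, then the two have the same non-Gaussian column directions. As a consequence, the causal order of a finite linear non-Gaussian model remains identifiable when competing models may have infinitely many latent variables. Finiteness on one side cannot be dropped. We construct two faithful models with countably many confounders, opposite causal directions and the same observed distribution.

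## 1. Introduction

Most identifiability results for linear non-Gaussian models rest on the following theorem of Darmois (1953) and Skitovich (1953). Let $N_1,\dots,N_n$ be independent and suppose that

$$L_1=\sum_j a_jN_j\qquad\text{and}\qquad L_2=\sum_j c_jN_j \tag{1}$$

are independent. Then $N_j$ is Gaussian whenever $a_jc_j\neq0$. This is the basis of independent component analysis (ICA) (Comon, 1994) and of the independence tests used in causal discovery (Shimizu et al., 2011). However, a variable often has infinitely many causes. For instance, the present value of an autoregressive process depends on all of its past noises. It is therefore natural to ask whether the theorem holds when the sums in (1) are convergent series.

Mamai (1960) and Ramachandran (1967) extended the theorem to series for which both sequences $\{a_j/c_j\}$ and $\{c_j/a_j\}$, taken over $a_jc_j\ne0$, are bounded; see also Kagan, Linnik and Rao (1973, Chapter 3). Ibragimov (2013) showed that it is enough for one of the two sequences to be bounded. To our knowledge, this is the strongest result available, and the case where both are unbounded has remained open. That case already occurs for two consecutive values of a damped oscillation driven by noise (Example 1).

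The uniqueness theorem for overcomplete ICA (Kagan, Linnik and Rao, 1973, Theorem 10.3.1; Eriksson and Koivunen, 2004) likewise compares two finite mixtures. Hoyer et al. (2008) applied it to causal models with latent confounders. Salehkaleybar, Ghassami, Kiyavash and Zhang (2020) showed that, after sources with proportional columns are absorbed into one another, the causal relation between two observed variables can be read from the zero pattern of two rows of the mixing matrix. Schkoda, Robeva and Drton (2024) and Chen et al. (2025) gave cumulant methods for an unknown but finite number of confounders. Geiger et al. (2015) pointed out that results on finite mixtures do not apply directly to time series. They worked instead with residuals that contain only finitely many noises.

In the infinite Darmois–Skitovich problem, independence of $L_1$ and $L_2$ means that the pair has a second representation with only the columns $(1,0)$ and $(0,1)$. The task is to show that every non-Gaussian source can be absorbed into one of these two. We give source $j$ the weight $\sqrt{|a_jc_j|}$, which vanishes exactly on the absorbable columns. We then prove that the single variable $\sum_j\sqrt{|a_jc_j|}\,N_j$, formed from symmetrized sources, is Gaussian. This removes every condition on the coefficients. The argument applies with any finite family of subspaces in place of the two axes, so it also gives uniqueness of overcomplete ICA against infinite alternatives.

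Some of our tools have a long history. Obtaining moments by Fatou's lemma and then continuing a moment generating function is in the tradition of the theory of $\alpha$-decompositions (Linnik and Ostrovskii, 1977). For two forms, our equation (6) is the one in van Dantzig's problem (Lukacs, 1968). Estimates for positive harmonic functions have been applied to cumulant generating functions by Michelen and Sahasrabudhe (2019), among others.

Section 2 defines the model. Section 3 proves the main theorem, with three technical steps placed in the appendices. Section 4 gives the consequences for causal models and the counterexample, and Section 5 concludes.

## 2. Problem Definition

### 2.1 Notations

Vectors and matrices are written in boldface, and $\langle\cdot,\cdot\rangle$ is the standard bilinear product. The support of a vector is the set of indices of its nonzero entries. We write $\kappa_n(X)$ for the $n$-th cumulant of $X$ and $\mathrm i$ for the imaginary unit. Constant random variables count as Gaussian. The letter $C$ denotes a finite constant that may change from line to line.

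We use the following classical facts (Lukacs, 1970; Feller, 1971).

**Proposition 1.**

(a) *(Cramér) If a sum of two independent random variables is Gaussian, then both are Gaussian.*

(b) *(Marcinkiewicz) If the exponential of a polynomial is a characteristic function, then the corresponding law is Gaussian.*

(c) *(Three-series theorem) A series of independent symmetric variables $X_j$ converges almost surely if and only if $\sum_j\mathbb E\min(1,X_j^2)<\infty$.*

### 2.2 System Model

A *countable mixture* is a random vector in $\mathbb R^p$ of the form

$$\mathbf V=\sum_{j}\mathbf b_jN_j, \tag{2}$$

where the *sources* $N_1,N_2,\dots$ are independent real random variables, the *columns* $\mathbf b_j\in\mathbb R^p$ are deterministic, and the series converges almost surely. The sources need not be identically distributed and need not have any moments.

**Definition 2 (Direction set).** The direction set $\mathcal D$ of the mixture (2) is the set of lines $\mathbb R\mathbf b_j$ such that $\mathbf b_j\neq\mathbf 0$ and $N_j$ is not Gaussian.

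We compare (2) with a second description of the same law that has finitely many parts.

**Assumption 1 (Finite splitting).** There are linear subspaces $E_1,\dots,E_q$ of $\mathbb R^p$, $q\ge1$, and independent random vectors $\mathbf U_0,\dots,\mathbf U_q$ such that:

- $\mathbf U_0$ is Gaussian;
- $\mathbf U_k$ takes values in $E_k$ for $k\geq1$;
- the characteristic functions of $\mathbf V$ and $\mathbf U_0+\dots+\mathbf U_q$ agree in a neighborhood of the origin.

Adapting the terminology of Salehkaleybar et al. (2020), we call source $j$ *absorbable* if $\mathbf b_j\in E_1\cup\dots\cup E_q$.

## 3. Identifying the Columns of Non-Gaussian Sources

The following theorem is our main result.

**Theorem 3.** *Under Assumption 1, every source that is not absorbable is Gaussian.*

**Corollary 4 (Darmois–Skitovich theorem for series).** *Let $N_1,N_2,\dots$ be independent. Suppose that the series $L_1=\sum_ja_jN_j$ and $L_2=\sum_jc_jN_j$ converge almost surely and are independent. Then $N_j$ is Gaussian for every $j$ with $a_jc_j\neq0$.*

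**Proof.** Apply Theorem 3 with $\mathbf b_j=(a_j,c_j)$, the coordinate axes as $E_1$ and $E_2$, $\mathbf U_0=\mathbf 0$, $\mathbf U_1=(L_1,0)$ and $\mathbf U_2=(0,L_2)$. ∎

**Example 1.** Let $X_t=\sum_{k\geq0}r^k\cos(k\vartheta)\,\varepsilon_{t-k}$, where $0<r<1$, $\vartheta/\pi$ is irrational, and the $\varepsilon_t$ are independent variables for which the series converge. The ratio of the coefficients of $\varepsilon_{-k}$ in $X_1$ and $X_0$ is $r(\cos\vartheta-\sin\vartheta\tan k\vartheta)$. These ratios are dense in $\mathbb R$. Hence the boundedness conditions of earlier results fail for $(X_0,X_1)$ and for every invertible linear transformation of it. By Corollary 4, a single non-Gaussian $\varepsilon_{-k}$, $k\ge0$, makes $X_0$ and $X_1$ dependent.

We now prove Theorem 3. Fix a source $j_0$ that is neither absorbable nor constant. We begin with some reductions.

Replace each $N_j$ and each $\mathbf U_k$ by the difference of two independent copies. This preserves Assumption 1. By Proposition 1(a), it does not change which sources are Gaussian. Discard zero columns and constant sources, and rescale the remaining sources so that $\|\mathbf b_j\|=1$. Proposition 1(c), applied to each coordinate, gives

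$$\sum_ju_j<\infty,\qquad u_j:=\mathbb E\min(1,N_j^2). \tag{3}$$

By adding the subspace $\{\mathbf 0\}$ if necessary, we may assume that $q\geq2$.

For $1\le k\le q$, choose a unit vector $\boldsymbol\ell_k$ orthogonal to $E_k$ with $\langle\boldsymbol\ell_k,\mathbf b_{j_0}\rangle\neq0$. Define

$$P(\mathbf x)=\prod_{k=1}^q\langle\boldsymbol\ell_k,\mathbf x\rangle,\qquad J=\{j:P(\mathbf b_j)\neq0\},\qquad W_j=|P(\mathbf b_j)|^{1/q}N_j,\qquad W=\sum_{j\in J}W_j. \tag{4}$$

The last series converges by (3), since $|P(\mathbf b_j)|\leq1$. As $j_0\in J$, it suffices by Proposition 1(a) to show that $W$ is Gaussian.

The first lemma says that certain mixed cumulants can be computed term by term, even though $\mathbf V$ itself may have no moments. Its proof is in Appendix A.

**Lemma 5.** *Every $W_j$, $j\in J$, has moments of all orders. Let $S$ be a product of $s\geq0$ squares of linear forms on $\mathbb R^p$, and put*

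$$\beta_j=S(\mathbf b_j)\,|P(\mathbf b_j)|^{-2s/q}\ \geq 0,\qquad j\in J.$$

*Then for every integer $m\geq1$,*

$$\sum_{j\in J}\beta_j\,\mathbb EW_j^{2s+2qm}<\infty\qquad\text{and}\qquad\sum_{j\in J}\beta_j\,\kappa_{2s+2qm}(W_j)=0. \tag{5}$$

We first use the case $s=0$, in which all the weights equal one. Put

$$\omega=e^{\mathrm i\pi/q},\qquad M(z)=\mathbb Ee^{zW},\qquad M_j(z)=\mathbb Ee^{zW_j},\qquad \rho=\sup\{\theta\ge0:M(\theta)<\infty\}.$$

The next lemma is proved in Appendix B.

**Lemma 6.** *We have $\rho>0$. On the strip $|\operatorname{Re}z|<\rho$, the series $\sum_{j\in J}|M_j-1|$ converges locally uniformly and $M=\prod_{j\in J}M_j$. Moreover,*

$$\prod_{k=0}^{q-1}M(\omega^kz)=1,\qquad|z|<\rho. \tag{6}$$

Equation (6) alone does not force $W$ to be Gaussian. For $q=2$ it is satisfied by the moment generating function $\cosh z/\cos z$, whose real poles are matched by imaginary zeros. We will exclude such matching by means of the weights $\beta_j$.

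By (6), no $M_j$ vanishes on the disc $|z|<\rho$. Thus $K_j=\log M_j$, with $K_j(0)=0$, is holomorphic there. The weights may be unbounded, so we remove the first Taylor terms of $K_j$ before summing. The required estimates are proved in Appendix C.

**Lemma 7.** *Suppose that $\rho<\infty$. Let $s$ and $\beta_j$ be as in Lemma 5, let $n=2s+2q+2$, and let $H_j$ be $K_j$ minus its Taylor terms of degree less than $n$.*

(a) *For each $0\le\theta<\rho$, after finitely many terms are omitted, the series $\sum_j\beta_j|H_j|$ converges uniformly and is bounded on*
$$D_\theta=\{z:|z|<\rho,\ |\operatorname{Re}z|\leq\theta\}.$$

(b) *The function $\sum_j\beta_jH_j(x)$ is bounded below on $0\leq x<\rho$.*

**Lemma 8.** *We have $\rho=\infty$.*

**Proof.** Suppose that $\rho<\infty$. The points $\omega^k\rho$, $1\le k\le q-1$, lie in the open strip $|\operatorname{Re}z|<\rho$. If $M$ vanished at none of them, (6) would continue $M$ analytically across $z=\rho$. This is impossible by Pringsheim's theorem, because the Taylor series of $M$ has nonnegative coefficients and radius of convergence $\rho$. Hence the set

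$$J_0=\{j\in J:\ M_j(\omega^k\rho)=0\text{ for some }1\leq k\leq q-1\}$$

is nonempty. It is finite by Lemma 6.

Pick $j_1\in J_0$ and let $J_1=\{j\in J_0:\mathbf b_j=\pm\mathbf b_{j_1}\}$. Let $n_k\ge 0$ be the order of vanishing of $\prod_{j\in J_1}M_j$ at $\omega^k\rho$. For an integer $s$, define

$$\nu(s)=\sum_{k=1}^{q-1}n_k\cos(2\pi sk/q).$$

This function has period $q$, sums to zero over a period, and satisfies $\nu(0)>0$. We can therefore choose $s\geq|J_0|$ with $\nu(s)<0$.

Next, choose $s$ linear forms, none vanishing at $\mathbf b_{j_1}$, such that each $\mathbf b_j$ with $j\in J_0\setminus J_1$ is annihilated by one of them. Let $S$ be the product of their squares. The resulting weights $\beta_j$ are zero on $J_0\setminus J_1$ and take a common value $\beta>0$ on $J_1$.

We claim that

$$\sum_{k=0}^{q-1}\omega^{-2sk}\sum_{j\in J}\beta_jH_j(\omega^kz)=0,\qquad|z|<\rho. \tag{7}$$

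By Lemma 7(a), the Taylor coefficients can be computed term by term. Only even degrees $d\geq 2s+2q+2$ occur. The sum over $k$ removes those with $d\not\equiv2s\pmod{2q}$. The remaining coefficients equal $q\sum_j\beta_j\kappa_d(W_j)/d!$, and these vanish by (5). This proves (7).

Let $z=x$ increase to $\rho$ in (7). The term $k=0$ is real and bounded below, by Lemma 7(b). For $k\geq1$, the point $\omega^kx$ stays in $D_\theta$ with $\theta=\rho\cos(\pi/q)$. By Lemma 7(a), all but finitely many $j$ together contribute a bounded amount. For each of the other indices, $M_j$ is holomorphic near the closed segment from $0$ to $\omega^k\rho$. If $e$ is its order of vanishing at the endpoint, then $H_j(\omega^kx)=e\log(\rho-x)+O(1)$. Consequently,

$$\sum_{j\in J}\beta_jH_j(\omega^kx)=\beta\,n_k\log(\rho-x)+O(1),\qquad1\leq k\leq q-1.$$

Taking real parts in (7) gives

$$0\ \geq\ \beta\,\nu(s)\log(\rho-x)-C.$$

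Since $\nu(s)<0$, the right side tends to $+\infty$. This is a contradiction. ∎

**Proof of Theorem 3.** By Lemma 8 and (6), $M$ is entire and has no zeros. Thus $K=\log M$, with $K(0)=0$, is entire and

$$\sum_{k=0}^{q-1}K(\omega^kz)=0.$$

Since $W$ is symmetric, $K$ is nonnegative and nondecreasing on $[0,\infty)$, and $\operatorname{Re}K(z)\leq K(|\operatorname{Re}z|)$.

Fix $\tau$ with $\cos(\pi/q)<\tau<1$. For $x>0$, the function

$$f_x(z)=K(\tau x)-\operatorname{Re}K(xz)$$

is harmonic and nonnegative on the strip $|\operatorname{Re}z|<\tau$. This strip contains $0,\omega,\dots,\omega^{q-1}$. By Harnack's inequality, $f_x(\omega^k)\leq Cf_x(0)=CK(\tau x)$ for $1\le k\le q-1$, with $C$ independent of $x$. Therefore

$$K(x)=-\sum_{k=1}^{q-1}\operatorname{Re}K(\omega^kx)\leq\sum_{k=1}^{q-1}f_x(\omega^k)\leq qC\,K(\tau x).$$

Iterating this inequality shows that $K(x)$ grows at most polynomially. As $\operatorname{Re}K(z)\leq K(|z|)$, the Borel–Carathéodory inequality implies that $K$ is a polynomial. By Proposition 1(b), $W$ is Gaussian. By Proposition 1(a), so is $N_{j_0}$. ∎

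### Recovering the Set of Column Directions

Theorem 3 gives uniqueness of overcomplete ICA when only one of the two mixtures is finite.

**Theorem 9.** *Suppose that two countable mixtures have the same law, and that one of them has a finite direction set. Then their direction sets are equal.*

**Proof.** Call the direction sets $\mathcal D$ and $\mathcal D'$, with $\mathcal D$ finite. Symmetrize both mixtures, which changes neither set. By Proposition 1(c), all subseries now converge.

In the first mixture, let $\mathbf U_0$ be the sum of the Gaussian terms. For each line $E_k\in\mathcal D$, let $\mathbf U_k$ be the sum of the non-Gaussian terms whose columns span $E_k$. If $\mathcal D$ is empty, take $E_1=\{\mathbf 0\}$. The second mixture then satisfies Assumption 1, and Theorem 3 gives $\mathcal D'\subseteq\mathcal D$. In particular $\mathcal D'$ is finite, so the roles can be exchanged. ∎

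## 4. Identifying Causal Orders with Countably Many Latent Variables

Consider a linear causal model on a directed acyclic graph with countably many variables $V_1,V_2,\dots$, of which the first $p$ are observed. We write $V_j\rightsquigarrow V_i$ if $j=i$ or there is a directed path from $V_j$ to $V_i$. In that case $V_j$ is an ancestor of $V_i$.

We assume that the observed vector has the form (2). Here $N_j$ is the exogenous noise of $V_j$, and $[\mathbf b_j]_i$ is the total effect of $V_j$ on $V_i$, with $[\mathbf b_i]_i=1$. All noises are assumed to be non-Gaussian. The model is *faithful* if $[\mathbf b_j]_i\neq0$ exactly when $V_j\rightsquigarrow V_i$.

### 4.1 Example of Non-Uniqueness of the Causal Direction

We first show that Theorem 9 can fail when both direction sets are infinite, and that the failure can reverse a causal direction. The construction uses the classical fact that a factor with compactly supported characteristic function cannot be cancelled from a convolution (Feller, 1971, Section XV.2).

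**Theorem 10.** *There are two faithful models with observed variables $V_1,V_2$ and countably many latent confounders such that $V_1\to V_2$ in the first, $V_2\to V_1$ in the second, and the observed laws are equal. All variables have moments of every order.*

**Proof.** Let $Z_1,Z_2$ be independent variables whose common characteristic function $f$ is smooth and supported in $[-1,1]$. The normalized self-convolution of a smooth even bump function is such an $f$. For $c>0$, let $\Pi(c)$ be a variable with characteristic function $\exp(c(\cos t-1))$. It is a difference of two independent Poisson variables. None of these variables is Gaussian.

Let $\chi$ be a smooth even function on $\mathbb R^2$ that equals one on $[-1,1]^2$ and is supported in $(-2,2)^2$. Write $\mathbf u=(s,t)$. Expand $\chi(\mathbf u)(\cos t-\cos s)$ on $[-\pi,\pi]^2$ in the orthogonal basis $e^{\mathrm i\langle\mathbf u,\mathbf m\rangle}$, $\mathbf m\in(\mathbb Z+\tfrac12)^2$. This function is real, even, smooth and zero near the boundary. Hence its coefficients $c_{\mathbf m}=c_{-\mathbf m}$ are real and decay faster than any power of $\|\mathbf m\|$. Since the function vanishes at the origin,

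$$\cos t-\cos s=\sum_{\mathbf m}c_{\mathbf m}\big(\cos\langle\mathbf u,\mathbf m\rangle-1\big),\qquad\mathbf u\in[-1,1]^2. \tag{8}$$

With all sources independent, define

$$\mathbf V=\binom11Z_1+\binom1{-1}Z_2+\binom01\Pi(1)+\sum_{c_{\mathbf m}<0}\mathbf m\,\Pi_{\mathbf m}(-c_{\mathbf m}),$$

$$\mathbf V'=\binom11Z_1+\binom1{-1}Z_2+\binom10\Pi(1)+\sum_{c_{\mathbf m}>0}\mathbf m\,\Pi_{\mathbf m}(c_{\mathbf m}).$$

By the decay of $c_{\mathbf m}$, both series converge and have moments of every order. Both characteristic functions contain the factor $f(s+t)f(s-t)$, which vanishes outside $[-1,1]^2$. Inside that square they agree by (8). Thus $\mathbf V$ and $\mathbf V'$ have the same law.

The vector $\mathbf V$ is generated by the structural equations

$$V_1=Z_2+\sum_{c_{\mathbf m}<0}m_1\Pi_{\mathbf m}+Z_1,\qquad V_2=V_1-2Z_2+\sum_{c_{\mathbf m}<0}(m_2-m_1)\Pi_{\mathbf m}+\Pi(1),$$

in which $Z_2$ and the $\Pi_{\mathbf m}$ are latent root variables. The vector $\mathbf V'$ is generated by

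$$V_2'=-Z_2+\sum_{c_{\mathbf m}>0}m_2\Pi_{\mathbf m}+Z_1,\qquad V_1'=V_2'+2Z_2+\sum_{c_{\mathbf m}>0}(m_1-m_2)\Pi_{\mathbf m}+\Pi(1).$$

No coordinate of any $\mathbf m$ is zero, so both models are faithful. ∎

### 4.2 Causal Relations That Remain Identifiable

The existence of a common ancestor can be decided in every countable model.

**Corollary 11.** *Two linear combinations $\langle\mathbf v,\mathbf V\rangle$ and $\langle\mathbf w,\mathbf V\rangle$ are independent if and only if $\langle\mathbf v,\mathbf b_j\rangle\langle\mathbf w,\mathbf b_j\rangle=0$ for all $j$. In a faithful model, two observed variables are independent if and only if they have no common ancestor.*

**Proof.** If all the products vanish, the two combinations are functions of disjoint sets of independent noises. The converse is Corollary 4. The second statement is the case of coordinate vectors. ∎

If the data come from a finite model, allowing infinitely many latent variables creates no new causal order.

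**Corollary 12.** *Suppose that two faithful models have the same observed law, and that one of them has finitely many variables or, more generally, a finite direction set. Then they have the same relation $\rightsquigarrow$ among the observed variables.*

**Proof.** We use the support test of Salehkaleybar et al. (2020). By faithfulness, the support of $\mathbf b_j$ is the set of observed descendants of $V_j$. Let $V_i$ and $V_k$ be observed. If $V_i\rightsquigarrow V_k$, then every support that contains $i$ also contains $k$. The converse follows by looking at the support of $\mathbf b_i$. The collection of nonempty supports is determined by $\mathcal D$, which is the same for both models by Theorem 9. ∎

### 4.3 Unique Identification under a Tail Condition

When both models are infinite, light tails restore uniqueness. This follows from the standard argument of matching zeros of entire functions.

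**Proposition 13.** *If $\mathbb E\exp(\|\mathbf V\|^{1+\epsilon})<\infty$ for some $\epsilon>0$, then the law of $\mathbf V$ determines $\mathcal D$. Hence it determines $\rightsquigarrow$ among the observed variables of a faithful model.*

**Proof.** Symmetrize, and let $G$ and $G_j$ be the moment generating functions of $\mathbf V$ and $N_j$. The function $G$ is entire of finite order. For real $\mathbf z$, every factor $G_j(\langle\mathbf z,\mathbf b_j\rangle)$ is at least one, and every finite product of these factors is at most $G(\mathbf z)$. Hence $G_j$ is entire of finite order whenever $\mathbf b_j\neq\mathbf 0$.

Using this bound on the coordinate axes, together with $|G_j(\zeta)-1|\le G_j(|\zeta|)-1$, we see that $G(\mathbf z)=\prod_jG_j(\langle\mathbf z,\mathbf b_j\rangle)$ converges absolutely and locally uniformly on $\mathbb C^p$. By Hadamard's theorem and Proposition 1(b), $G_j$ has a zero exactly when $N_j$ is non-Gaussian. So the zero set of $G$ is a countable union of affine complex hyperplanes whose normal directions form $\mathcal D$. Such a union contains no other hyperplane. The statement about $\rightsquigarrow$ follows as in Corollary 12. ∎

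## 5. Conclusions

We proved the Darmois–Skitovich theorem for arbitrary convergent series of independent random variables. It is a special case of a uniqueness theorem for overcomplete ICA in which only one of the two mixtures is finite. In causal terms, independence is equivalent to the absence of a common ancestor in every faithful countable model, and a finite model determines its causal order among all faithful countable alternatives. Two infinite models can disagree about the causal direction even when all moments exist. We do not know whether this can happen when the observed vector has a finite exponential moment, a case that lies between Theorem 10 and Proposition 13.

## Appendix A. Proof of Lemma 5

Extend $\boldsymbol\ell_1,\dots,\boldsymbol\ell_q$ to a list of unit vectors $\boldsymbol\ell_1,\dots,\boldsymbol\ell_d$, with $d\geq q$ and repetitions allowed. Put $R(\mathbf x)=\prod_{k=1}^d\langle\boldsymbol\ell_k,\mathbf x\rangle^2$. We show that

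$$\sum_jR(\mathbf b_j)\,\mathbb EN_j^{2d}<\infty\qquad\text{and}\qquad\sum_jR(\mathbf b_j)\,\kappa_{2d}(N_j)=0, \tag{9}$$

where the sums run over the $j$ with $R(\mathbf b_j)\neq0$. The lemma follows by taking $R$ proportional to $P^{2m}$ and then to $SP^{2m}$.

In this appendix, constants depend only on $d$. Multiplying all sources by one positive number changes neither the hypotheses nor (9). By (3) and dominated convergence, we may therefore assume that $\sup_ju_j$ is as small as we need, depending on $d$.

**Step 1: a functional that removes the finite splitting.** Let $\varphi_j$ be the characteristic function of $N_j$. For $|t|\leq1$ we have $0\le1-\varphi_j(t)\leq2u_j\le\frac12$, so $\psi_j=\log\varphi_j$ is defined there. By Assumption 1, near the origin,

$$\sum_j\psi_j(\langle\mathbf u,\mathbf b_j\rangle)=F_0(\mathbf u)+F_1(\mathbf u)+\dots+F_q(\mathbf u), \tag{10}$$

where $F_k$ is the logarithm of the characteristic function of $\mathbf U_k$. The series converges uniformly by (3). The function $F_0$ is quadratic, and for $k\ge1$ the function $F_k$ is constant in the direction $\boldsymbol\ell_k$.

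Let $\lambda$ be the point mass at $0$ minus the uniform distribution on $[-1,1]$. Its moments of orders $0,1,2$ are $0,0,-1/3$. Its Fourier transform is $g(x)=1-\sin(x)/x$. For $0<h\leq1/d$, define

$$\Lambda_hF=h^{-2d}\int F\Big(h\sum_{k=1}^dt_k\boldsymbol\ell_k\Big)\,\lambda(dt_1)\cdots\lambda(dt_d).$$

For $k\geq1$, integrating first over $t_k$ shows that $\Lambda_hF_k=0$. Also, $\Lambda_h$ annihilates all polynomials of degree less than $2d$, and $2d\geq4$. Hence for small $h$, (10) gives

$$\sum_jI_j(h)=0,\qquad I_j(h):=\Lambda_h\big[\psi_j(\langle\cdot,\mathbf b_j\rangle)\big]. \tag{11}$$

If $R(\mathbf b_j)=0$, then $\psi_j(\langle\cdot,\mathbf b_j\rangle)$ is constant in some direction $\boldsymbol\ell_k$, so $I_j(h)=0$. We omit these indices from now on.

**Step 2: each term is close to a nonnegative quantity.** Fix $j$ and write $y_k=\langle\boldsymbol\ell_k,\mathbf b_j\rangle$, so that $0<|y_k|\leq1$. Define

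$$\gamma_{j,h}(x)=\Lambda_h\big[e^{\mathrm ix\langle\cdot,\mathbf b_j\rangle}\big]=\prod_{k=1}^d\frac{g(hy_kx)}{h^2}\ \geq0.$$

We claim that

$$\big|I_j(h)-\mathbb E\gamma_{j,h}(N_j)\big|\leq Cu_j\big(u_j+\mathbb E\gamma_{j,h}(N_j)\big). \tag{12}$$

We drop the subscripts $j$ and $h$ while proving this. Put

$$\Omega(x)=\prod_{k=1}^d\min\big(|y_k|(1+|x|),\,1/h\big)^2.$$

The function $g$ lies between two positive multiples of $\min(1,x^2)$. Moreover, $|g'(x)|\leq\min(1,|x|)$ and $|g^{(r)}|\leq1$ for $r\geq2$. Since $|y_k|\leq1\leq1/h$, every derivative of the $k$-th factor of $\gamma$ is at most an absolute constant times the $k$-th factor of $\Omega$. With the Leibniz rule we obtain:

(i) $|\gamma^{(r)}(x)|\leq Cd^r\,\Omega(x)$ for all $r\geq0$.

(ii) $\Omega(x+y)\leq4^d\big(\Omega(x)+\Omega(y)\big)$, and $\Omega(x+y)\leq4^d\Omega(x)$ if $|y|\leq1$.

(iii) $\Omega(0)\leq1$, and $\Omega(x)\leq C\gamma(x)$ if $|x|>1$.

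Let $B=\mathbb E[\Omega(N);|N|>1]$. By (iii), $B\leq C\,\mathbb E\gamma(N)<\infty$. On smooth functions, define a norm and an operator by

$$\|f\|=\sup_{r\geq0,\ x\in\mathbb R}\frac{|f^{(r)}(x)|}{d^r\,(\Omega(x)+B/u)},\qquad Tf(x)=\mathbb E\big[f(x+N)-f(x)\big].$$

We estimate $(Tf)^{(r)}(x)$ by splitting the expectation. On the event $|N|\leq1$, the first-order Taylor term has mean zero by symmetry. By (ii), this event contributes at most

$$\tfrac12\,u\,d^{r+2}\,\|f\|\,\big(4^d\Omega(x)+B/u\big).$$

The event $|N|>1$ has probability at most $u$. By (ii), it contributes at most

$$d^r\,\|f\|\,\big((4^d+1)\,u\,\Omega(x)+(4^d+2)B\big).$$

Thus $\|Tf\|\leq Cu\|f\|$. Since $\|\gamma\|\leq C$ by (i), we get

$$|T^r\gamma(0)|\leq C(Cu)^r(1+B/u).$$

The function $(\varphi-1)^r$ is the Fourier transform of the $r$-th convolution power of the law of $N$ minus the point mass at $0$. Hence $\Lambda_h[(\varphi(\langle\cdot,\mathbf b\rangle)-1)^r]=T^r\gamma(0)$. The series for the logarithm converges uniformly on $[-1,1]$, so

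$$I(h)=\sum_{r\geq1}\frac{(-1)^{r-1}}{r}\,T^r\gamma(0).$$

The first term is $\mathbb E\gamma(N)$, because $\gamma(0)=0$. For $u$ small, the other terms sum to at most $C(u^2+uB)$ in absolute value. This proves (12).

**Step 3: passing to the limit.** We may assume that $Cu_j\leq1/2$ in (12). Then (11) gives

$$\sum_j\mathbb E\gamma_{j,h}(N_j)\leq2C\sum_ju_j^2<\infty,$$

uniformly in small $h$. As $h\to0$, we have $\gamma_{j,h}(x)\to6^{-d}R(\mathbf b_j)x^{2d}$. Fatou's lemma yields the first part of (9).

Each $\psi_j$ in the sum is now $2d$ times continuously differentiable near $0$. Its Taylor expansion gives $I_j(h)\to6^{-d}R(\mathbf b_j)\kappa_{2d}(N_j)$. Since $g(x)\leq x^2/6$, inequality (12) also gives

$$|I_j(h)|\leq C\big(u_j^2+R(\mathbf b_j)\,\mathbb EN_j^{2d}\big).$$

The right side is summable and does not depend on $h$. Dominated convergence in (11) yields the second part of (9). ∎

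## Appendix B. Proof of Lemma 6

By (3) and Lemma 5 with $s=0$, we have $\sum_j\mathbb EW_j^n<\infty$ for every even $n\geq2$. Also $|\kappa_n(W_j)|\leq C_n\mathbb EW_j^n$ for such $n$, and odd cumulants vanish. The partial sums of $W$ therefore have bounded moments of every order. By uniform integrability, $W$ has all moments and $\kappa_n(W)=\sum_j\kappa_n(W_j)$.

Put $d=2q$. By (5), $\kappa_n(W)=0$ whenever $d$ divides $n$. For even $n$, the sum $\sum_{k=0}^{q-1}\omega^{kn}$ is zero unless $d$ divides $n$. Hence (6) holds as an identity of formal power series.

We show that the series has a positive radius of convergence. Put $\mu_r=\mathbb EW^r/r!\geq0$. For a positive multiple $n$ of $d$ and for $x\geq0$, let

$$A_n(x)=\sum_{r=1}^n\mu_rx^r,\qquad A_n^*(x)=\sum_{1\le r\leq n,\ d\mid r}\mu_rx^r.$$

Let $r\le n$ be a positive multiple of $d$, and consider the coefficient of $z^r$ in the formal identity (6). The terms in which only one factor is nonconstant sum to $q\mu_r$. The other terms are bounded in total modulus by the coefficient of $x^r$ in $(1+A_n)^q-1-qA_n$. It follows that

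$$A_n^*(x)\leq2^qA_n(x)^2\qquad\text{whenever }A_n(x)\leq1.$$

Next, if $m\geq1$, $dm\leq r\leq d(m+1)$ and $y\geq0$, then

$$\frac{y^r}{r!}\leq2^d\left(\frac{y^{dm}}{(dm)!}+\frac{y^{d(m+1)}}{(d(m+1))!}\right).$$

The first term suffices when $y\leq r$ and the second when $y>r$. Taking $y=x|W|$ and expectations gives $A_n\leq A_d+2^{d+1}d\,A_n^*$. So there is $C\geq1$, independent of $n$, such that

$$A_n(x)\leq A_d(x)+CA_n(x)^2\qquad\text{whenever }A_n(x)\leq1.$$

Choose $x_0>0$ with $A_d(x_0)<1/(4C)$. Then $A_n$ cannot take the value $1/(2C)$ on $[0,x_0]$. Since $A_n$ is continuous and $A_n(0)=0$, we get $A_n(x_0)<1/(2C)$ for all $n$. Thus $M(x_0)<\infty$ and $\rho>0$. The Taylor series of $M$ converges on $|z|<\rho$, so (6) holds there.

Finally, let $0<\theta<\rho$. By symmetry and independence, $M_j(\theta)\geq1$ and every finite product of the $M_j(\theta)$ is at most $M(\theta)$. Hence

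$$\sum_j\mathbb E\big[\cosh(\theta W_j)-1\big]<\infty. \tag{13}$$

On a compact subset of the strip $|\operatorname{Re}z|<\theta$,

$$|M_j(z)-1|\leq\tfrac12|z|^2\,\mathbb E\big[W_j^2e^{|\operatorname{Re}z||W_j|}\big]\leq C\,\mathbb E\big[\cosh(\theta W_j)-1\big].$$

So $\sum_j|M_j-1|$ converges locally uniformly. The product $\prod_jM_j$ is holomorphic on the strip and equals $M$ on the imaginary axis. It therefore equals $M$ throughout. ∎

## Appendix C. Proof of Lemma 7

We first show that, for $0\le\theta<\rho$,

$$\sum_j\beta_j\,\mathbb E\big[W_j^ne^{\theta|W_j|}\big]<\infty. \tag{14}$$

Choose an integer $r\geq2$ so large that the conjugate exponent $r'=r/(r-1)$ satisfies $r'\theta<\rho$. By Hölder's inequality, the sum in (14) is at most

$$\Big(\sum_j\beta_j^r\,\mathbb EW_j^{r(2s+2q)}\Big)^{1/r}\Big(\sum_j\mathbb E\big[|W_j|^{2r'}e^{r'\theta|W_j|}\big]\Big)^{1/r'}.$$

The first factor is finite by Lemma 5, applied to $S^r$ with $m=r$. The second is finite by (13), applied at a point between $r'\theta$ and $\rho$. This proves (14).

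Let $T_j$ and $Q_j$ be the sums of the Taylor terms of degree less than $n$ of $M_j$ and $K_j$, respectively. Thus $H_j=K_j-Q_j$. Put $\eta_j=(\mathbb EW_j^n)^{1/n}$, and recall that $\sum_j\eta_j^n<\infty$.

For $|z|\leq1/(3\eta_j)$ we have $|T_j(z)-1|\leq e^{\eta_j|z|}-1<1/2$. On that disc, $\log T_j$ is holomorphic and bounded by one. Its Taylor terms of degree less than $n$ sum to $Q_j$. By Cauchy's estimates, for all but finitely many $j$,

$$|\log T_j(z)-Q_j(z)|\leq\sum_{k\geq n}(3\eta_j\rho)^k\leq C\,\mathbb EW_j^n,\qquad|z|\leq\rho. \tag{15}$$

**(a)** For $z\in D_\theta$, Taylor's formula gives

$$|M_j(z)-T_j(z)|\leq\frac{\rho^n}{n!}\,\mathbb E\big[W_j^ne^{\theta|W_j|}\big].$$

By Lemma 6, for all but finitely many $j$, both $M_j$ and $T_j$ are within $1/2$ of $1$ on $D_\theta$. Since $D_\theta$ is connected and contains $0$, the function $K_j$ is then the principal logarithm of $M_j$ on $D_\theta$. Hence $|K_j-\log T_j|\leq2|M_j-T_j|$ there. Together with (15), this gives

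$$\sup_{D_\theta}|H_j|\leq C\,\mathbb E\big[W_j^ne^{\theta|W_j|}\big].$$

The claim follows from (14).

**(b)** The Taylor coefficients of $M_j$ are nonnegative, so $M_j(x)\geq T_j(x)\geq1$ for $0\leq x<\rho$. By (15), for all but finitely many $j$,

$$H_j(x)\geq\log T_j(x)-Q_j(x)\geq-C\,\mathbb EW_j^n.$$

These lower bounds are summable with the weights $\beta_j$, by (14). For each remaining $j$ we have $H_j(x)\geq-Q_j(x)$, and the polynomial $Q_j$ is bounded on $[0,\rho]$. ∎
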